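# Finite de Finetti Theorems for Graphical and Linear Concentration Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be random vectors whose joint density depends only on the sufficient statistic of a mean zero normal model, in which the inverse covariance ranges over a linear space of dimension $d$. We show that the law of $X_1,\dots,X_k$ is within $C(k\sqrt d+\sqrt k\,d)/n$, in total variation, of a mixture of samples from that model. The constant is absolute, and all graphical models, decomposable or not, are included. The order is exact in the worst case over models. A refinement allows many more parameters than observations: for graphs of bounded degree with well conditioned fitted correlations, the error is $O(k\sqrt d/n)$. The main technical tool is a two-sided bound on the joint density of many normal quadratic forms.

## 1. Introduction

A finite de Finetti theorem justifies a parametric model by a judgment about finitely many observables. If $n$ observations are judged to be summarized by a given statistic, the first $k$ should behave nearly like a sample from the associated exponential family with a random parameter.

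Diaconis, Eaton and Lauritzen (1990) proved such theorems for normal regression, analysis of variance and several covariance models. In each of their cases a level set of the statistic is an orbit of a compact group, so the conditional law of the data is an image of Haar measure. No such description is available in general. For a graphical model on a cycle or a grid, the level sets are intersections of quadrics, possibly singular, and there is no usable formula for the density of the statistic.

This paper gives a finite theorem for every mean zero normal model which is linear in the inverse covariance. Graphical models show the form of the results. Throughout, $\|P-Q\|=2\sup_B|P(B)-Q(B)|$. The letters $C,c$ denote positive absolute constants whose values may change.

**Example 1.1.** Fix a graph on $\{1,\dots,p\}$, and let $d$ be the number of vertices plus the number of edges. The graphical model consists of the laws $N(0,\Sigma)$ with $(\Sigma^{-1})_{uv}=0$ whenever $u\ne v$ are not adjacent. Let $Q^k_\Sigma$ be the law of a sample of size $k$. For a prior $\mu$, put

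$$Q^k_\mu=\int Q^k_\Sigma\,\mu(d\Sigma). \tag{1.1}$$

The sufficient statistic for $X_1,\dots,X_n\in\mathbb R^p$ consists of the sums

$$\sum_{i=1}^n X_{iu}X_{iv},\qquad u=v\ \text{ or }\ u \text{ adjacent to } v. \tag{1.2}$$

**Theorem 1.1:** *Suppose the law $P$ of $X_1,\dots,X_n$ has a density which is a function of (1.2). Let $P_k$ be the law of $X_1,\dots,X_k$. There is a prior $\mu$ on the graphical model such that for all $k\le n$,*

$$\|P_k-Q^k_\mu\|\le C\,\frac{k\sqrt d+\sqrt k\,d}{n}. \tag{1.3}$$

*Suppose in addition that all degrees are at most $\Delta\ge1$, and that $P$-almost surely the maximum likelihood estimate exists and its correlation matrix has condition number at most $\kappa$. Then*

$$\|P_k-Q^k_\mu\|\le C\,\frac{\sqrt d\,\big(k+\kappa^2\sqrt{k\Delta}\big)}{n}. \tag{1.4}$$

The bound (1.3) holds however close the statistic comes to the boundary of its range. The bound (1.4) is useful even when $p$ is much larger than $n$. For fixed $k$, $\Delta$ and $\kappa$, it tends to zero whenever $p=o(n^2)$.

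The paper is arranged as follows. Section 2 proves the theorem for an arbitrary linear concentration model. Section 3 applies it to graphs, regression and symmetry models. Section 4 gives lower bounds against the best possible mixture. The density estimates on which the argument rests are proved in Appendix A.

### 1.1 Historical Notes

The construction of models from summary statistics is described in Lauritzen (1988). Linear concentration models go back to Anderson (1970) and Dempster (1972). They include the colored graphical models of Højsgaard and Lauritzen (2008).

Diaconis and Freedman (1987, 1988) found the rate $k/n$ for the sphere and for sufficiently regular one-parameter exponential families. Csiszár (1984) and Dembo and Zeitouni (1996) proved conditional limit theorems for more general statistics, with the statistic held fixed as $n$ grows.

Sharp dependence on dimension is known for unrestricted covariance, where the problem concerns a $k\times p$ block of a uniform orthogonal matrix. Diaconis, Eaton and Lauritzen (1990) treated square blocks of side $o(n^{1/3})$, and Jiang (2006) reached $o(n^{1/2})$. Jiang and Ma (2019) and Stewart (2020) obtained the condition $kp=o(n)$. These proofs use the explicit density of the block.

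The saddlepoint bounds of Tang and Reid (2021) and Katsevich (2025) allow growing dimension, under regularity conditions and with $d^2$ or a higher power small compared to $n$. Brennan, Bresler and Huang (2021) study unconditional normal approximation of Wishart entries indexed by a graph. The work closest to Appendix A is Barvinok and Rudelson (2022), on solvability of quadratic equations. The matrix $M$ defined in (2.1) appears there, as does its use in controlling third and fourth traces. In the present setting their hypothesis reads $d\,\|M\|_{\rm op}\le cn$.

Three other ideas are borrowed. The first is the reduction to extreme laws by convexity, as in Diaconis, Eaton and Lauritzen (1990). The second is the use of infinitesimal rotations in Stein's method, as in Chatterjee and Meckes (2008); see Ledoux, Nourdin and Peccati (2015) for related inequalities. The third is to adjust a parameter until a statistic hits its target and then account for the Jacobian. This Kac–Rice device is used for conditioning by Lindqvist and Taraldsen (2005).

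## 2. A General Argument

Let $\mathcal S_p$ be the symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$. The Euclidean norm of a vector or matrix is written $|\cdot|$. Fix a $d$-dimensional subspace $L\subseteq\mathcal S_p$ containing a positive definite matrix, and let $\Pi$ be the orthogonal projection onto $L$. The *linear concentration model* is

$$\mathcal M=\{\Sigma>0:\Sigma^{-1}\in L\}.$$

We use the notation (1.1) for priors on $\mathcal M$. If $X$ is the $n\times p$ matrix of observations, the sufficient statistic is $T=\Pi(X'X/n)$. A law is *summarized by $T$* if it has a Lebesgue density which is a function of $T$.

The values of $T$ lie in the closure of the open convex cone $\mathcal T=\{\Pi\Sigma:\Sigma>0\}$. For each $t\in\mathcal T$ there is a unique $\Sigma_t\in\mathcal M$ with $\Pi\Sigma_t=t$. It is the maximum likelihood estimate, and it is continuous in $t$ (Barndorff-Nielsen (1978)).

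Given $\Sigma>0$, take an orthonormal basis $A_1,\dots,A_d$ of $\Sigma^{1/2}L\Sigma^{1/2}$ and set

$$M_\Sigma=\sum_{a=1}^dA_a^2,\qquad m(\Sigma)=\max\{1,|M_\Sigma|\}. \tag{2.1}$$

The matrix $M_\Sigma$ does not depend on the basis. It is non-negative definite with trace $d$, so $m(\Sigma)\le d$.

Under a member of the model, consider the law of the first $k$ rows given that $T$ lies in a neighborhood of $t$. Let $P_{k,t}$ be its limit in variation distance as the neighborhood shrinks to $t$. The choice of member is immaterial, because likelihood ratios are positive continuous functions of $T$. Where these limits exist, they form a version of the conditional distribution.

**Theorem 2.1:** *Let $t\in\mathcal T$, and suppose that*

$$\varepsilon=\frac{k\sqrt d+\sqrt k\,m(\Sigma_t)}{n}\le c. \tag{2.2}$$

*Then $P_{k,t}$ exists. Its density $h$ with respect to $Q^k_{\Sigma_t}$ satisfies*

$$\|P_{k,t}-Q^k_{\Sigma_t}\|\le\Big(\int(h-1)^2\,dQ^k_{\Sigma_t}\Big)^{1/2}\le C\varepsilon .$$

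**Theorem 2.2:** *Let $P$ be summarized by $T$. There is a prior $\mu$ on $\mathcal M$ such that for all $k\le n$,*

$$\|P_k-Q_\mu^k\|\le C\,E_P\min\Big\{1,\frac{k\sqrt d+\sqrt k\,m(\Sigma_T)}n\Big\}, \tag{2.3}$$

*where the minimum is taken to be $1$ if $T\notin\mathcal T$. In all cases,*

$$\|P_k-Q_\mu^k\|\le C\,\frac{k\sqrt d+\sqrt k\,d}{n}. \tag{2.4}$$

The proof has two parts. The first applies to any orthogonally invariant law and reduces the problem to one conditional expectation. The second estimates that expectation.

Let $\gamma$ be the standard normal law on $k\times p$ matrices, and write $\|\cdot\|_q$ for the norm in $L^q(\gamma)$. Split $X$ into its first $k$ rows $x$ and its remaining $n'=n-k\ge1$ rows $Y$.

**Proposition 2.1:** *Suppose the law of $X$ has all moments and is invariant under left multiplication by $O_n$. Suppose $x$ has a density $h\in L^2(\gamma)$ with respect to $\gamma$. Put $H(x)=h(x)\,E[Y'Y/n'-I\mid x]$. Then*

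$$\|h-1\|_2\le\sqrt k\,\|H\|_2 .$$

**Proof:** Rotation of the rows $x_i$ and $Y_j$ has generator $D_{ij}=Y_j\cdot\nabla_{x_i}-x_i\cdot\nabla_{Y_j}$. For a polynomial $\phi(x)$, invariance gives

$$0=E\,D_{ij}^2\phi=E\big[Y_j'(\nabla^2_{x_i}\phi)Y_j-x_i\cdot\nabla_{x_i}\phi\big].$$

Sum over $i$ and average over $j$. With $\mathcal N\phi=\operatorname{tr}\nabla^2\phi-x\cdot\nabla\phi$, the result is

$$\int(h-1)\,\mathcal N\phi\,d\gamma=-\int\Big\langle H,\sum_{i\le k}\nabla^2_{x_i}\phi\Big\rangle d\gamma .$$

The right side is at most $\sqrt k\,\|H\|_2\|\nabla^2\phi\|_2$ in absolute value. Expansion in Hermite polynomials shows that $\|\nabla^2\phi\|_2\le\|\mathcal N\phi\|_2$, since $j(j-1)\le j^2$. It also shows that every polynomial of mean zero is of the form $\mathcal N\phi$. Such polynomials are dense among functions of mean zero in $L^2(\gamma)$. $\square$

**Proof of Theorem 2.1:** Replace $X$ by $X\Sigma_t^{-1/2}$, so that it is standard normal under the fitted law. Take $A_a$ as in (2.1) for $\Sigma_t$, and write $m=m(\Sigma_t)$. The condition $T=t$ becomes $s=0$, where

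$$s=\big(\langle A_a,X'X/n-I\rangle\big)_{a\le d}.$$

Let $f_n$ be the density of $s$. Put $b_n(y)=E[X'X/n-I\mid s=y]$ and $g_n=(n/4\pi)^{d/2}$. For $n\ge Cm$, Propositions A.3, A.5 and A.6 show that $f_n$ and $f_nb_n$ are continuous and that

$$f_n\le g_ne^{Cm^2/n},\qquad |f_nb_n|\le g_ne^{Cm^2/n},\qquad f_n(0)\ge g_ne^{-Cm^2/n}, \tag{2.5}$$

$$|b_n(y)|\le C(|y|+m/n)\quad\text{for }|y|\le 2c_1, \tag{2.6}$$

where $c_1$ is absolute. By (2.2) we may assume $n'\ge n/2$, and these statements hold for $n'$ as well.

Define

$$u(x)=\big(\langle A_a,x'x-kI\rangle\big)_{a\le d},\qquad R^2=kd+m^2.$$

Note that $\sqrt k\,R\le\varepsilon n$. Condition on $s$ lying in a neighborhood of $0$. This preserves $O_n$ invariance. By Bayes' formula and continuity, as the neighborhood shrinks the two functions in Proposition 2.1 converge boundedly to

$$h=\Big(\frac n{n'}\Big)^d\frac{f_{n'}(-u/n')}{f_n(0)},\qquad H=\Big(\frac n{n'}\Big)^d\frac{(f_{n'}b_{n'})(-u/n')}{f_n(0)} .$$

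Thus $P_{k,t}$ exists and $\|h-1\|_2\le\sqrt k\|H\|_2$. Since $(n/n')^{d/2}\le e^{kd/n}$, (2.5) and (2.6) give

$$h,\ |H|\le e^{CR^2/n}\ \text{ everywhere},\qquad |H|\le C\,h\,\frac{|u|+m}{n}\ \text{ on }\{|u|\le c_1n\}. \tag{2.7}$$

We next bound the moments of $u$. Let $G(x)$ be the Gram matrix of $xA_1,\dots,xA_d$, and let $N(x)=\|G(x)\|_{\rm op}^{1/2}$. Then $N$ is $1$-Lipschitz and $|\nabla|u||\le2N$. Under $\gamma$,

$$E|u|^2=2kd,\qquad EG=kI,\qquad E|G-kI|^2\le2k\sum_{a,b}|A_aA_b|^2\le2km^2 .$$

Hence $EN^2\le\sigma^2:=k+\sqrt{2k}\,m$, and $\sigma^2\le3\min\{R^2,\varepsilon n\}$. The Gaussian inequality $\|F-EF\|_q\le C\sqrt q\,\|\nabla F\|_q$ holds for $q\ge2$ (Pisier (1986)). Applying it first to $N$ and then to $|u|$ yields

$$\|u\|_q\le C\big(R+\sqrt q\,\sigma+q\big). \tag{2.8}$$

Take $q=2+R^2/n$. Then $q\sigma^2\le9R^2$ and $q\le3R$, so $\|u\|_{2q}\le CR$. Also $\|h\|_\infty^{1/q}\le C$ by (2.7), and $\|h\|_2\ge1$. Hölder's inequality now gives

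$$\big\|h\,(|u|+m)\big\|_2\le\big\||u|+m\big\|_{2q}\,\|h\|_\infty^{1/q}\,\|h\|_2^{1-1/q}\le CR\,\|h\|_2 .$$

It remains to treat the set $\{|u|>c_1n\}$. Take $q=c_2n$ in (2.8), with first $c_2$ and then $\varepsilon$ small enough that $\|u\|_q\le c_1n/e$. By Markov's inequality the set has probability at most $e^{-c_2n}$. Its contribution to $\|H\|_2^2$ is at most $e^{C\varepsilon^2n-c_2n}\le C/n^2$. Altogether,

$$\|h-1\|_2\le\frac{C\sqrt k\,R}{n}\,\|h\|_2\le C\varepsilon\,\big(1+\|h-1\|_2\big).$$

Because $h$ is bounded, the theorem follows once $C\varepsilon\le1/2$. $\square$

**Proof of Theorem 2.2:** Let $\mu$ be the law of $\Sigma_T$ under $P$, using a fixed element of $\mathcal M$ when $T\notin\mathcal T$. Given $T$, the law $P$ has the same conditional distribution as the normal model. Convexity of variation distance and Theorem 2.1 give (2.3), with the trivial bound $2$ used where (2.2) fails.

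The bound (2.4) is trivial unless $n\ge Cd$. In that case $T$ has a density, by Proposition A.3. The boundary of a convex set is null, so $T\in\mathcal T$ almost surely. Now use $m\le d$. $\square$

**Remark 2.1:** The uniform bound on $h$ in (2.7) is not enough by itself. For a square block of an orthogonal matrix it tends to one only when the side is $o(n^{1/3})$. The proof above lets $\|h\|_\infty$ be exponentially large.

## 3. Graphical, Linear and Symmetry Models

**Example 3.1: Graphical models.** In Example 1.1, an orthonormal basis of $L$ consists of $e_ve_v'$ for the vertices and $(e_ue_v'+e_ve_u')/\sqrt2$ for the edges. Thus $M_I$ is diagonal with entries $1+\deg(v)/2$, and

$$m(I)^2\le(1+\Delta/2)\,d.$$

Rescaling the variables preserves $L$. Hence $m(\Sigma)$ depends only on the correlation matrix of $\Sigma$, and Lemma A.1 gives $m(\Sigma)\le\kappa^2m(I)$. Theorem 1.1 now follows from Theorem 2.2. If the hypothesis on the estimate fails with probability $\delta$, then (2.3) adds $C\delta$ to the bound (1.4). $\square$

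**Example 3.2: Unrestricted covariance.** Take $L=\mathcal S_p$ and $t=I$. Then $P_{k,t}$ is the law of $\sqrt n$ times a $k\times p$ block of a uniform orthogonal matrix. By transposition we may assume $p\le k$. Here $M_I=\frac{p+1}2I$, so Theorem 2.1 gives the bound $Ckp/n$. This recovers the known condition $kp=o(n)$ without the density of the block. $\square$

**Example 3.3: Symmetry models.** Let $L$ be the symmetric matrices commuting with a closed subgroup of $O_p$. Then $\mathcal M$ is the set of invariant positive definite covariances, and $T$ is the group average of $X'X/n$. Theorem 2.2 applies to laws summarized by this average. For the intraclass model $d=2$, and the error is at most $Ck/n$ for every $p$.

Diaconis, Eaton and Lauritzen also ask whether this average is a maximal invariant for a certain group. That algebraic question is not treated here. $\square$

A regression mean can be added to any of these models. Let $D$ be an $n\times r$ design matrix of rank $r$. Let $W$ be the orthogonal projection onto its column space. Write $D_k$ for the first $k$ rows of $D$ and $W_k$ for the upper left $k\times k$ block of $W$.

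**Theorem 3.1:** *Suppose $X$ has a density which is a function of $WX$ and $\Pi(X'(I-W)X)$. There is a prior $\mu$ on $\mathbb R^{r\times p}\times\mathcal M$ such that for all $k\le n-r$,*

$$\Big\|P_k-\int N(D_k\beta,I_k\otimes\Sigma)\,\mu(d\beta,d\Sigma)\Big\|\le C\,\frac{k\sqrt d+\sqrt k\,d}{n-r}+4\sqrt p\,|W_k| .$$

**Proof:** Write $I-W=VV'$, where $V$ has $n-r$ orthonormal columns. Condition on $WX=D\beta$. Then $Y=V'X$ is summarized by $\Pi(Y'Y)$, and so it is $O_{n-r}$ invariant.

The first $k$ rows of $V$ equal $(I-W_k)^{1/2}\Gamma$, where $\Gamma$ has orthonormal rows. Hence $x$ is distributed as $D_k\beta+(I-W_k)^{1/2}y$, where $y$ consists of the first $k$ rows of $Y$. Apply (2.4) to $y$.

It remains to compare $N(0,(I-W_k)\otimes\Sigma)$ with $N(0,I\otimes\Sigma)$. If $|W_k|\le1/2$, the relative entropy is at most $p|W_k|^2/2$, and Pinsker's inequality applies. Otherwise the bound is trivial. Finally, average over $\beta$. $\square$

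For a common unknown mean, $|W_k|=k/n$.

## 4. Lower Bounds

A well chosen prior might do better than the law of the estimate. This section limits the possible gain. Let $e(k,n,d)$ be the supremum of $\inf_\mu\|P_k-Q^k_\mu\|$ over all $p$, all $L$ of dimension at most $d$, and all $P$ summarized by $T$.

**Theorem 4.1:** *For $n\ge C$, $1\le k\le n$ and $d\ge1$,*

$$c\,\min\Big\{1,\frac{k\sqrt d+\sqrt k\,d}n\Big\}\le e(k,n,d)\le C\,\min\Big\{1,\frac{k\sqrt d+\sqrt k\,d}n\Big\}.$$

**Proof:** The upper bound is (2.4). The function $e$ is nondecreasing in $k$ and $d$, and lowering either by one divides the fraction by at most $2$. We may therefore assume that the fraction is small enough for Theorem 2.1 to apply.

Both examples below have $I\in L$, and we take $t=I$. The law $P=P_{k,t}=h\gamma$ is a limit of marginals of summarized laws, so it suffices to bound its distance from mixtures.

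Let $U_K$ denote a statistic $U$ truncated to $[-K,K]$. Suppose that for some $\eta>0$:

(i) $E_\gamma U=0$, $E_\gamma U^4\le C$ and $E_PU\le-\eta$;

(ii) $\|h-1\|_2\le C\eta$;

(iii) $E_QU_K\ge E_\gamma U_K$ for all $K$ and all $Q=Q^k_\Sigma$ in the model.

Since $|U-U_K|\le U^2/K$, a large absolute $K$ makes $|\int(h-1)(U-U_K)\,d\gamma|\le\eta/2$. Then $E_PU_K\le E_\gamma U_K-\eta/2$. By (iii), every mixture is at distance at least $\eta/(2K)$ from $P$. In both cases below, (ii) follows from Theorem 2.1.

*Case 1: $k\ge d$ or $d\le2$.* Let $L$ be the diagonal $d\times d$ matrices, and let $\eta=k\sqrt d/n$. Put

$$v_a=\frac1k\sum_{i\le k}x_{ia}^2,\qquad \ell_a=k(v_a-1-\log v_a),\qquad U=d^{-1/2}\sum_a(\ell_a-E_\gamma\ell_a).$$

Chernoff's bound gives $\gamma(\ell_a>z)\le2e^{-z/2}$, so $E_\gamma U^4\le C$.

Given $T=I$, each column of $X$ is uniform on the sphere of radius $\sqrt n$. Multiplying it by an independent $(\chi_n^2/n)^{1/2}$ makes it standard normal. Therefore

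$$E_P\ell_a-E_\gamma\ell_a=k\,E\log(\chi^2_n/n)\le-k/n,$$

which proves (i).

Under $\gamma$, the vector $(\log v_a)$ has density proportional to $\exp(-\sum\ell_a/2)$. The other members of the model translate this density. A set $\{U\le z\}$ is an upper level set of the density, so no set of the same volume has larger probability. Hence $Q(U\le z)\le\gamma(U\le z)$, which proves (iii).

*Case 2: $k<d$ and $d\ge3$.* Put $r=d-1$ and index the variables by $0,\dots,r$. Take

$$L=\left\{\begin{pmatrix}a&v'\\ v&aI_r\end{pmatrix}:a\in\mathbb R,\ v\in\mathbb R^r\right\},\qquad U=\frac1{2\sqrt k}\sum_{i\le k}(x_{i0}^2-x_{i1}^2).$$

Throughout the model,

$$\Sigma_{00}-\Sigma_{11}=\frac{|v|^2-v_1^2}{a(a^2-|v|^2)}\ge0.$$

So $U$ is distributed as $\lambda_+\chi_k^2-\lambda_-\tilde\chi_k^2$, with independent terms and $\lambda_+\ge\lambda_->0$. It stochastically dominates a symmetric variable, and it is symmetric under $\gamma$. This proves (iii).

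The condition $T=I$ says that column $0$ is orthogonal to the other columns and that $|X|^2=n(r+1)$. Conditioning on the $r$ inner products multiplies the density of column $0$ by its length to the power $-r$. The squared column lengths then become independent $\chi^2_{n-r},\chi^2_{n-1},\dots,\chi^2_{n-1}$ variables. Given their sum, their proportions are Dirichlet. Thus

$$E_P(x_{10}^2-x_{11}^2)=-\frac{(r+1)(r-1)}{n(r+1)-2r}\le-\frac{r-1}n .$$

This proves (i) with $\eta=\sqrt k\,d/(6n)$. $\square$

The term $k\sqrt d/n$ is needed, up to a logarithm, in every individual model.

**Theorem 4.2:** *Assume (2.2) and $k\ge2$, and put $\eta=k\sqrt d/n$. For every prior $\mu$, even one on unrestricted covariances,*

$$\|P_{k,t}-Q^k_\mu\|\ge\frac{c\,\eta}{\log^4(2/\eta)} .$$

**Proof:** Standardize as in Section 2, and write $P=P_{k,t}$. Let $u_i=(x_i'A_ax_i-\operatorname{tr}A_a)_{a\le d}$ and

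$$U=\{8k(k-1)d\}^{-1/2}\sum_{i\ne j\le k}u_i\cdot u_j .$$

Then $\|U\|_2=1$, and $E_QU\ge0$ for every $Q=Q^k_\Sigma$. Under any normal law, a polynomial of degree at most four has $L^q$ norm at most $q^2$ times its $L^2$ norm, for $q\ge2$ (Janson (1997), Chapter 5).

Theorem 2.1 therefore gives $E_P|u_1|^2\ge2d-C\varepsilon d\ge d$. The $n$ vectors $u_i$ are exchangeable and are conditioned to sum to zero. Hence $E_P\,u_1\cdot u_2=-E_P|u_1|^2/(n-1)$, and so $E_PU\le-\eta/4$.

Let $q=K\log(2/\eta)$ with $K$ a large absolute constant. Put $a=eq^2$ and $b=2eaq^2$. Let $\phi=U$ when $|U|\le a$, and $\phi=b$ otherwise. Since $\gamma(|U|>a)\le e^{-q}$ and $\|h\|_2\le2$,

$$E_P\phi\le-\eta/4+Cq^4e^{-q/4}.$$

Now fix $Q$ and let $\alpha=Q(|U|>a)$. If $E_QU^2\ge4a^2$, the Paley–Zygmund inequality gives $\alpha\ge c$, so $E_Q\phi\ge b\alpha-a\ge0$. Otherwise Hölder's inequality gives

$$E_Q\phi\ge b\alpha-2aq^2\alpha^{1-1/q}.$$

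This is non-negative when $\alpha\ge e^{-q}$, and it is at least $-be^{-q}$ when $\alpha<e^{-q}$.

For large $K$, the expectations of $\phi$ under $Q^k_\mu$ and $P$ thus differ by at least $\eta/8$. Finally, $|\phi|\le Cq^4$. $\square$

**Remark 4.1:** Consider graphs of bounded degree with $p=o(n^2)$, and take $t=I$. The distance from $P_{k,t}$ to the nearest mixture tends to zero if and only if $k\sqrt p/n\to0$. For necessity, reduce $k$ until $\eta$ is a small constant and apply Theorem 4.2.

**Remark 4.2:** The term $\sqrt k\,m/n$ is needed in Case 2 above, but it is not sharp for every model. Example 3.2 with $k$ much smaller than $p$ shows this.

## Appendix A

This appendix proves (2.5) and (2.6). Let $A_1,\dots,A_d$ be any orthonormal matrices in $\mathcal S_p$. Here $L$ is their span and $\Pi$ is the projection onto it. We identify $\theta\in\mathbb R^d$ with $A=\sum\theta_aA_a$. Put $M=\sum A_a^2$ and $m=\max\{1,|M|\}$.

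For an $n\times p$ matrix $X$, put $S=X'X/n$ and $s=\Pi(S-I)$. With $X$ standard normal and $B\in\mathcal S_p$, let $f^B$ be the density of the measure

$$E\big[e^{n\langle B,S-I\rangle/2};\ s\in\cdot\ \big].$$

Thus $f^0=f_n$. Recall that $g_n=(n/4\pi)^{d/2}$.

### A.1: Upper Bounds

**Lemma A.1:** *Let $\Sigma>0$ have condition number $\kappa$, and let $J_{ab}=\operatorname{tr}(A_a\Sigma A_b\Sigma)$. Then*

$$m(\Sigma)\le\kappa^2m,\qquad \log\det J\ge2\langle M,\log\Sigma\rangle.$$

**Proof:** Choose the basis of $L$ so that $J$ is diagonal, and choose coordinates so that $\Sigma=\operatorname{diag}(\sigma_i)$. Then

$$J_{aa}=\sum_{i,j}\sigma_i\sigma_j(A_a)_{ij}^2\ge\sigma_{\min}^2.$$

The matrices $J_{aa}^{-1/2}\Sigma^{1/2}A_a\Sigma^{1/2}$ are orthonormal. Hence $M_\Sigma\le\sigma_{\min}^{-2}\sigma_{\max}\Sigma^{1/2}M\Sigma^{1/2}$, which gives the first claim. By Jensen's inequality,

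$$\log J_{aa}\ge\sum_{i,j}(\log\sigma_i+\log\sigma_j)(A_a)^2_{ij}.$$

Summing over $a$ gives the second. $\square$

**Proposition A.2:** *If $\tau\ge5m$, then*

$$\int_{\mathbb R^d}\det(I+A^2)^{-\tau}d\theta\le(\pi/\tau)^{d/2}e^{27m^2/\tau}.$$

**Proof:** For $\delta>0$ put $\Phi=\tau\log\det(I+A^2)+\delta|\theta|^2$. Let $\nu$ be the probability with density $e^{-\Phi}/z_\delta$. Set

$$v=A(I+A^2)^{-1},\qquad w=A^2(I+A^2)^{-1}.$$

Then $\nabla\Phi=2\tau\Pi v+2\delta A$. We integrate by parts against the vector field

$$V=\Pi(Aw)=A-\Pi v.$$

First, $\langle V,A\rangle=\operatorname{tr}A^2w\ge0$, and

$$\langle V,\Pi v\rangle=\operatorname{tr}Av-|\Pi v|^2\ge\operatorname{tr}(Av-v^2)=|w|^2 .$$

Next, let $\lambda_i$ and $w_i$ be the eigenvalues of $A$ and $w$. The divided difference of $\lambda^3/(1+\lambda^2)$ at $\lambda_i,\lambda_j$ is

$$\frac{\lambda_i^2+\lambda_j^2+\lambda_i\lambda_j+\lambda_i^2\lambda_j^2}{(1+\lambda_i^2)(1+\lambda_j^2)}\le\frac32(w_i+w_j).$$

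Computing in an eigenbasis of $A$, we obtain

$$\operatorname{div}V\le\frac32\sum_{a,i,j}(w_i+w_j)(A_a)_{ij}^2=3\langle M,w\rangle\le3m|w|.$$

The identity $E_\nu\langle V,\nabla\Phi\rangle=E_\nu\operatorname{div}V$ now gives $2\tau E_\nu|w|^2\le3mE_\nu|w|$. Hence $E_\nu|w|^2\le9m^2/(4\tau^2)$.

The set $F=\{|w|\le1/2\}$ therefore has $\nu(F)\ge1-9m^2/\tau^2\ge1/2$. On $F$,

$$\lambda_i^2-\log(1+\lambda_i^2)\le\lambda_i^4/2\le2w_i^2,$$

so $\tau|\theta|^2\le\Phi+2\tau|w|^2$. By Jensen's inequality,

$$(\pi/\tau)^{d/2}\ge z_\delta\,\nu(F)\,E_\nu\big[e^{-2\tau|w|^2}\mid F\big]\ge z_\delta\,e^{-18m^2/\tau^2}e^{-9m^2/\tau}.$$

Let $\delta\downarrow0$. $\square$

**Proposition A.3:** *If $n\ge180m$ and $|B|\le1/2$, then $f^B$ exists, is continuous, and satisfies*

$$f^B\le g_n\exp\{C(m^2/n+n|B|^2)\}.$$

**Proof:** The weight has total mass

$$\det(I-B)^{-n/2}e^{-n\operatorname{tr}B/2}\le e^{n|B|^2/2}.$$

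After normalization, the rows are independent $N(0,\Sigma)$ with $\Sigma=(I-B)^{-1}$. The characteristic function of $s$ at $n\theta/2$ then has modulus

$$\det\big(I+(\Sigma^{1/2}A\Sigma^{1/2})^2\big)^{-n/4}.$$

By Lemma A.1, $m(\Sigma)\le9m$. Apply Proposition A.2 to the space $\Sigma^{1/2}L\Sigma^{1/2}$. It shows that the characteristic function is integrable. By Fourier inversion, the normalized density is continuous and at most

$$(n/4\pi)^d(\det J)^{-1/2}(4\pi/n)^{d/2}e^{Cm^2/n}.$$

Finally, Lemma A.1 gives $(\det J)^{-1/2}\le e^{2m|B|}$, and $2m|B|\le m^2/n+n|B|^2$. $\square$

### A.2: A Lower Bound

When $m^2$ is large compared to $n$, the inversion integral can oscillate strongly. We obtain the lower bound from a real change of variables.

Put $\omega=\operatorname{tr}A^4$, a convex function of $\theta$. For a small $\rho>0$, let $\Omega=\{\omega<2\rho\}$. On $\Omega$,

$$|\nabla\omega|^2\le16\operatorname{tr}A^6\le16\sqrt{2\rho}\,\omega,\qquad \operatorname{tr}\nabla^2\omega\le12\langle M,A^2\rangle\le12m\sqrt\omega . \tag{A.1}$$

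For $y\in\mathbb R^d$, define the odd function

$$\xi(\theta)=\tfrac n3\operatorname{tr}A^3-\langle M,A\rangle-n\,\theta\cdot y.$$

**Lemma A.4:** *Let $K\ge3$. If $\rho$ is sufficiently small in terms of $K$ alone, then*

$$(n/\pi)^{d/2}\int_\Omega e^{-n|\theta|^2+\xi+Kn\omega}\,d\theta\le\exp\{CK(m^2/n+n|y|^2)\}.$$

**Proof:** Let $\lambda$ be $N(0,I/2n)$ conditioned on the symmetric convex set $\Omega$. It satisfies the logarithmic Sobolev inequality

$$\operatorname{Ent}_\lambda(e^F)\le\frac1{4n}E_\lambda|\nabla F|^2e^F$$

(Bobkov and Ledoux (2000)). By Bobkov and Götze (1999, Theorem 2.1), this implies

$$E_\lambda e^{F-E_\lambda F}\le E_\lambda e^{|\nabla F|^2/2n}. \tag{A.2}$$

First take $F=2Kn\omega$. For small $\rho$, (A.1) gives $|\nabla F|^2/2n\le F/2$. Thus $E_\lambda e^F\le e^{E_\lambda F}(E_\lambda e^F)^{1/2}$. Conditioning on $\Omega$ lowers the mean of $\omega$, so

$$E_\lambda\omega\le\frac1{4n^2}\Big(2|M|^2+\sum_{a,b}\operatorname{tr}A_aA_bA_aA_b\Big)\le\frac{3m^2}{4n^2}.$$

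Therefore $E_\lambda e^{2Kn\omega}\le e^{3Km^2/n}$.

Next take $F=2\xi$. Its mean is zero, and $|\nabla\xi|\le n\sqrt\omega+m+n|y|$. So (A.2) gives

$$E_\lambda e^{2\xi}\le e^{6(m^2/n+n|y|^2)}E_\lambda e^{6n\omega}.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

**Proposition A.5:** *If $m\le cn$ and $|y|\le c$, then*

$$f_n(y)\ge g_n\exp\{-C(m^2/n+n|y|^2)\}.$$

**Proof:** We fix $\rho$ first and $c$ afterwards. Define a convex $C^2$ function $\psi$ on $[0,2\rho)$ by

$$\psi=0\ \text{ on }[0,\rho],\qquad \psi'(z)=\frac{(z-\rho)^2}{2\rho-z}\ \text{ on }[\rho,2\rho).$$

It tends to infinity at $2\rho$, and $\psi''\le C_\rho(1+\psi')^2$. Let $\Psi(\theta)=\psi(\omega)$. Below, $\psi'$ and $\psi''$ are evaluated at $\omega$.

*Step 1: a map onto $\mathbb R^d$.* Let $Z$ be a standard normal $n\times p$ matrix. For $\theta\in\Omega$, put

$$X=Z(I+A)^{-1},\qquad F(\theta)=\tfrac1n\operatorname{tr}\big(Z'Z(I+A)^{-1}\big)+\operatorname{tr}A .$$

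With $S$ and $s$ computed from this $X$, differentiation gives

$$\nabla F=-s,\qquad \partial_a\partial_bF=2\operatorname{tr}\big(SA_a(I+A)^{-1}A_b\big).$$

Thus $F$ is convex. Moreover $\frac12\operatorname{tr}\nabla^2F=\langle S,M'\rangle$, where $M'=\sum_aA_a(I+A)^{-1}A_a$ satisfies $0\le M'\le2M$.

For every $y$, the function $F+\Psi+\theta\cdot y$ attains its minimum in $\Omega$. So $\theta\mapsto s-\nabla\Psi$ maps $\Omega$ onto $\mathbb R^d$. By the area formula, for every measurable $\chi\ge0$,

$$\int\chi(y)\,dy\le\int_\Omega\chi(s-\nabla\Psi)\,\det\nabla^2(F+\Psi)\,d\theta . \tag{A.3}$$

*Step 2: the Jacobian.* For a non-negative definite $d\times d$ matrix $G$ and a vector $v$,

$$\det(G+vv')\le e^{\operatorname{tr}G-d}(1+e|v|^2).$$

Indeed, the left side equals $\det G$ plus $|v|^2$ times the determinant of the compression of $G$ to $v^\perp$, and $z\le e^{z-1}$ applies to each eigenvalue.

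Use this with $G=\frac12(\nabla^2F+\psi'\nabla^2\omega)$ and $v=(\psi''/2)^{1/2}\nabla\omega$. For small $\rho$, (A.1) gives

$$\det\nabla^2(F+\Psi)\le2^d(1+\psi'')\exp\{\langle S,M'\rangle-d+6m\sqrt\omega\,\psi'\}.$$

*Step 3: expectations.* For fixed $\theta$, the density of $X$ relative to the standard normal law is

$$\det(I+A)^n\exp\{-n\operatorname{tr}A-n\,\theta\cdot s-\tfrac n2\langle S,A^2\rangle\}.$$

Also $\theta\cdot\nabla\Psi=4\omega\psi'$. Take expectations in (A.3). Since $\chi$ is arbitrary, for almost every $y$ we have

$$1\le2^d\int_\Omega e^{\Lambda-n\theta\cdot y}\,\zeta\,f^B(y+\nabla\Psi)\,d\theta, \tag{A.4}$$

where

$$B=\frac2nM'-A^2,\qquad \zeta=(1+\psi'')\exp\{\psi'(6m\sqrt\omega-4n\omega)\},$$

$$\Lambda=n\operatorname{tr}\big[\log(I+A)-A-\tfrac12A^2\big]+\langle M,(I+A)^{-1}-I\rangle .$$

*Step 4: the integrand.* Use $\log(1+z)\le z-z^2/2+z^3/3$ and $(I+A)^{-1}-I\le-A+2A^2$. Since $2m\sqrt\omega\le m^2/n+n\omega$,

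$$\Lambda-n\theta\cdot y\le-n|\theta|^2+\xi+m^2/n+n\omega .$$

Also $|B|\le4m/n+\sqrt\omega\le1/4$.

Where $\omega\le\rho$, we have $\zeta=1$ and $\nabla\Psi=0$. The conditional Cauchy–Schwarz inequality and Proposition A.3 give

$$f^B(y)\le\big(f_n(y)f^{2B}(y)\big)^{1/2}\le g_n\big(f_n(y)/g_n\big)^{1/2}e^{C(m^2/n+n\omega)}.$$

Where $\omega>\rho$, we have $\zeta\le(1+\psi'')e^{-n\rho\psi'}\le C_\rho$, provided $m\le n\sqrt\rho/2$. There we use Proposition A.3 directly, together with $1\le e^{n(\omega-\rho)}$.

In both regions, the coefficient of $n\omega$ is at most an absolute constant $K$ which does not depend on $\rho$. Fix $\rho$ as Lemma A.4 requires for this $K$. Since $2^dg_n=(n/\pi)^{d/2}$, (A.4) yields

$$1\le\Big\{\big(f_n(y)/g_n\big)^{1/2}+C_\rho e^{-n\rho}\Big\}\exp\{C(m^2/n+n|y|^2)\}.$$

The second term contributes at most $C_\rho e^{-n\rho+2Cc^2n}$. Because $n\ge1/c$, this is at most $1/(2n)$ when $c$ is small. As $m\ge1$, the proposition follows for almost every $y$ with $|y|\le c$. Continuity gives it for all such $y$. $\square$

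### A.3: Conditional Means

**Proposition A.6:** *Let $m\le cn$ and $b_n(y)=E[S-I\mid s=y]$. Then $f_nb_n$ has a continuous version, and $|f_nb_n|\le g_ne^{Cm^2/n}$. For $|y|\le c$,*

$$|b_n(y)|\le C(|y|+m/n).$$

**Proof:** The Fourier transform of $f_nb_n$ at $n\theta/2$ is that of $f_n$ multiplied by the bounded matrix $(I-iA)^{-1}-I$. It is integrable, which gives continuity.

By Jensen's inequality and Proposition A.3, for $|B|\le1/2$,

$$f_n(y)\,e^{n\langle B,b_n(y)\rangle/2}\le g_n\exp\{C(m^2/n+n|B|^2)\}.$$

By continuity this holds at every $y$ with $f_n(y)>0$. Take $B$ in the direction of $b_n(y)$. The choice $|B|=2/n$ gives the bound on $f_nb_n$. The choice $|B|=|y|+m/n$, combined with Proposition A.5, gives $n|B|\,|b_n(y)|\le Cn|B|^2$. $\square$
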